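# Tree Formulas for $p$-Wasserstein Distance and Minimum-Cost Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

The 1-Wasserstein distance is approximated by a closed formula: a weighted sum of the imbalances $|\mu(S)-\nu(S)|$ over the clusters $S$ of a random tree. For $p>1$ this formula fails, and known tree-based methods have to solve a matching problem instead. We show that a closed formula exists for every $p$, once each cluster may ignore a fixed amount of imbalance. Given a distribution $\mu$ on any $n$-point metric, we build logarithmically many trees in $\tilde O(n^2)$ time, such that $\sum_S h_S(|\mu(S)-\nu(S)|-a_S)_+$ determines $W_p(\mu,\nu)$ within a polylogarithmic factor for any $\nu$. This gives polylogarithmic time per update to $\nu$ for every $p\in[1,\infty]$. If $t$ points of $\mu$ are moved as well, a query takes time polynomial in $t$ and polylogarithmic in the input size.

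These results follow from an approximate max-flow min-cut theorem with costs. In every undirected network, a formula of the same shape approximates the minimum cost of routing any single-commodity or multicommodity demand, with polylogarithmic loss in cost and congestion. Up to logarithmic factors, this unifies tree approximations of distances with tree approximations of capacities.

## 1. Introduction

Let $(X,\mathrm d)$ be a metric space with $n\ge2$ points, smallest distance $1$ and largest distance $\Delta$. A *transport plan* between distributions $\mu$ and $\nu$ on $X$ is a function $\sigma:X\times X\to\mathbb R_{\ge0}$ with marginals $\mu$ and $\nu$. For $p\ge1$, the *$p$-Wasserstein distance* is

$$W_p(\mu,\nu):=\min_\sigma\Big(\sum_{x,x'}\sigma(x,x')\,\mathrm d(x,x')^p\Big)^{1/p}.$$

Its limit $W_\infty$ is the bottleneck distance. We write $t_+=\max\{t,0\}$ and $f(S)=\sum_{v\in S}f(v)$.

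**Trees for $p=1$:** Charikar (2002) approximated $W_1$ by embedding $X$ into a random tree. With the embedding of Fakcharoenphol et al. (2003), the sum $\sum_S h_S|\mu(S)-\nu(S)|$ over the clusters of the tree is an $O(\log n)$-approximation in expectation. Evaluating it requires no optimization, and moving a point changes only the terms on two root-to-leaf paths. For planar instances, Goranci et al. (2025) maintain an $O(1/\varepsilon)$-approximation of $W_1$ in roughly $n^\varepsilon$ time per update.

**Noise Sensitivity:** Two things go wrong for $p>1$. First, as Lahn et al. (2025) point out, the few short pairs that a tree stretches badly can dominate the cost.

Second, $W_p$ is not determined by $\mu-\nu$. Shifting the uniform distribution on $\{0,\dots,n-1\}$ by one step costs $1$. Moving mass $1/n$ from a single atom at $0$ to the point $n$ costs $n^{1-1/p}$. The difference of the distributions is the same in both cases, but in the first case the common mass acts as a chain of relays. A formula in $\mu-\nu$ must therefore be adapted to a reference distribution.

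**Relative Approximations:** Lahn et al. (2025) overcame the first difficulty by taking the minimum of $p$ tree distances. They obtained an $O(\log n)$-approximation in $\tilde O(n^2)$ time, using a Hungarian algorithm in place of the closed formula. Agarwal et al. (2026) improved the factor to $4+\varepsilon$. Andoni et al. (2026) obtained subquadratic algorithms for metrics with fast nearest neighbor search, by combining spanners with the flow algorithm of Chen et al. (2022). Each of these methods solves a global problem, in at least linear time, for every new $\nu$.

**Costs and Capacities:** Relays have limited capacity, so $W_p$ resembles a flow problem with both costs and capacities. Trees capture costs alone (Bartal, 1996; Fakcharoenphol et al., 2003) and capacities alone (Räcke, 2002; 2008). Haeupler et al. (2025) discuss the difficulty of capturing both. Hop-constrained oblivious routing (Ghaffari et al., 2021) and length-constrained expanders (Haeupler et al., 2022) do control both, when the source–sink pairs and a length bound are given. In transport, the pairing is the unknown. This leads to the following question:

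*Can the $p$-Wasserstein distance, and more generally the cost of a capacitated flow, be read off from the imbalances of the clusters of a few trees?*

### 1.1. Our Results

We answer both parts affirmatively. A *tree* on a set $V$ is a nested sequence of partitions of $V$, whose parts are called *cells*. A *tree formula* is a list of trees, with a *price* $h_S\in[0,\infty]$ and a *tolerance* $a_S\ge0$ for each cell $S$. Its value on $f:V\to\mathbb R$ is

$$H(f):=\sum_S h_S\big(|f(S)|-a_S\big)_+,\tag{1}$$

where $\infty\cdot0=0$. The formula for $p=1$ has one tree and no tolerances.

**Wasserstein Distance:** Our first result gives such a formula for every $p$.

**Theorem 1.1.** *Let $\rho$ be a distribution on $X$ whose nonzero masses are at least $1/U$. Let $p\in[1,\infty)$ and $\Lambda=\log_2(nU\Delta)$. In expected time $n^2(p\Lambda)^{O(1)}$, one can sample a tree formula $H$ with $O(p\Lambda)$ trees of height $O(p\Lambda)$ that has the following property. For every distribution $\nu$ on $X$ and every distribution $\mu$ with $\rho/2\le\mu\le2\rho$, with probability at least $3/4$,*

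$$W_p(\mu,\nu)\le H(\mu-\nu)^{1/p}\le O\big(p^4\Lambda^{6-2/p}\big)\,W_p(\mu,\nu).$$

The main case is $\mu=\rho$, and there is no restriction on $\nu$. Each point lies in $O(p^2\Lambda^2)$ cells. Hence the estimate can be maintained in $O(p^2\Lambda^2)$ worst-case time when mass of $\nu$ moves from one point to another. A new $\nu$ with $s$ atoms can be evaluated in $O(sp^2\Lambda^2)$ time. We know of no earlier algorithm for general metrics and any $p>1$ with sublinear update time and a polylogarithmic approximation factor.

Large $p$ is also covered. If all masses are multiples of $1/U$, then some optimal plan has the same property, so $W_q\le W_\infty\le U^{1/q}W_q$. Taking $q=\max\{1,\log_2U\}$ gives polylogarithmic bounds for every $p\in[1,\infty]$.

**Minimum-Cost Flow:** A *network* is a connected undirected multigraph $(V,E)$ with $N\ge 2$ vertices and $m$ edges, costs $c_e\ge1$, and capacities $u_e\in[1,\infty]$. Let $E_0$ be the set of edges of finite capacity. A *demand* $f=(f^k)_k$ consists of one function $f^k:V\to\mathbb R$ of sum zero for each commodity $k$.

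A flow *routes* $f$ if commodity $k$ has net outflow $f^k(v)$ at every vertex $v$. Write $F_e$ for the total absolute flow on $e$. Let $\mathrm{OPT}_\kappa(f)$ be the minimum of $\sum_ec_eF_e$ over flows routing $f$ with $F_e\le\kappa u_e$ for all $e$, or $\infty$ if there is none. For several commodities, $|f(S)|$ in (1) means $\sum_k|f^k(S)|$.

**Theorem 1.2.** *Given a network, let $L=3+\lceil\log_2(\sum_Ec_e+\sum_{E_0}u_e)\rceil$. In expected time $O(m^2L^2\log^2(2m))$, one can compute a distribution over tree formulas, each with $O(L)$ trees of height $O(L)$, such that for every demand $f$,*

$$\mathrm{OPT}_\kappa(f)\le\mathbb E[H(f)]\le\alpha\cdot\mathrm{OPT}_1(f),$$

*where $\alpha=O(L^2\log N)$ and $\kappa=O(L^3\log N)$. Moreover, $\Pr[H(f)\ge\mathrm{OPT}_{\kappa/\delta}(f)]\ge1-\delta$ for every $f$ and every $\delta\in(0,1)$.*

The finiteness of $H$ gives an approximate cut condition for feasibility, and its value gives the cost. Also, the $O(L^2)$ cells containing a vertex form a short label for it. The cost of any demand can be estimated from the labels of its terminals alone.

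The proof uses the reweighting scheme of Räcke (2008), which repeatedly penalizes overused edges. Given a penalty $y$, we partition the network under each mixed length $c/2^j+y/2^i$. Such mixtures also appear in work on hop constraints (Ghaffari et al., 2021). Each index $i$ yields one tree, whose levels are indexed by $j$. An edge that is cut mainly because of its penalty adds its capacity to the tolerances. The main new step, Lemma 2.4, expands *every* dual solution in the cells of these trees, with an error that is linear in the dual variables of the capacities. This linearity is what allows reweighting.

**Changing Both Distributions:** The trees also remain useful when $\mu$ loses or gains support points.

**Theorem 1.3.** *Suppose all masses are multiples of $1/U$. After the preprocessing of Theorem 1.1, one can move a unit $1/U$ of mass in either $\mu$ or $\nu$ in $O(p^2\Lambda^2)$ time. Whenever $\mu$ can be obtained from $\rho$ by $t\ge1$ unit moves, one can estimate $W_p(\mu,\nu)$ in $(tp\Lambda)^{O(1)}$ time, with the approximation factor and success probability of Theorem 1.1.*

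Running times count arithmetic operations. The probabilities refer to inputs chosen independently of the random bits, and can be amplified by taking medians. Our structures estimate the cost and do not output a plan. For a single pair of distributions, the algorithms cited above have better approximation factors. We do not obtain polylogarithmic query time under unrestricted changes to both distributions.

## 2. A Tree Formula for Minimum-Cost Flow

We review a random partition in Section 2.1 and define the trees in Section 2.2. Section 2.3 compares the formula with primal and dual solutions, and Section 2.4 proves Theorem 1.2.

We double all costs, which can be undone at the end by halving all prices. Thus $c_e\ge2$ and $\sum_Ec_e+\sum_{E_0}u_e\le2^{L-2}$.

### 2.1. Low-Diameter Partitions

We use the exponential-shift partition of Miller et al. (2013; 2015). Appendix A contains a proof of the following form of their result.

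**Lemma 2.1.** *Consider a connected graph with $N$ vertices, $m$ edges and nonnegative edge lengths, and let $\beta=16\ln(2N)$. In expected time $O(m\log(2m))$, one can sample a partition of the vertices, with a spanning tree of each cell rooted at a center, such that:*

*(P1) The tree path from any vertex to its center has length at most $1/2$.*

*(P2) A set of diameter $\delta\le1/\beta$ meets at most $1+\beta\delta$ cells in expectation.*

*In particular, an edge of length $\ell$ is cut with probability at most $\beta\ell$.*

### 2.2. Trees and Tolerances

A *penalty* is a vector $y\in\mathbb R^E$ with $y_e=0$ outside $E_0$, $y_e\ge2$ on $E_0$, and $\sum_{E_0}u_ey_e\le2^L$. Fix a penalty. Put $\varepsilon_j=2^{-j}$ for $0\le j<L$, and $\varepsilon_L=0$.

For all $0\le i,j\le L$, draw a partition $Q_{ij}$ by Lemma 2.1 with edge lengths

$$\varepsilon_j\,c_e+\varepsilon_i\,y_e .$$

Let $P_{ij}(v)$ be the path from $v$ to its center in $Q_{ij}$. Then

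$$c(P_{ij}(v))\le2^j\qquad\text{and}\qquad y(P_{ij}(v))\le2^i.\tag{2}$$

For indices below $L$, this follows from (P1). For index $L$, it holds because the path is simple and $\sum_e c_e,\sum_e y_e\le2^L$. Property (P1) also shows that $Q_{i0}$ consists of singletons, and that the paths $P_{0j}(v)$ avoid $E_0$.

**The Formula:** For $0\le i\le L$, let $I(i)=\{i,i+1\}\cap[0,L]$. Level $j$ of the tree $T_i$ is the common refinement of all $Q_{i'j'}$ with $i'\in I(i)$ and $j'\ge j$.

An edge $e$ is *free in $T_i$* if it is cut by some $Q_{i'j'}$ with $i'\in I(i)$ and $\varepsilon_{j'}c_e<\varepsilon_{i'}y_e$. Free edges lie in $E_0$, and no edge is free in $T_L$. For a cell $S$ at level $j$ of $T_i$, define

$$a_S:=\sum_{e\text{ leaves }S,\ e\text{ free in }T_i}u_e,\qquad h_S:=\begin{cases}12\cdot2^j&\text{if }j<L,\\ \infty&\text{if }j=L.\end{cases}$$

This specifies $H$.

**Stretch and Load:** Two quantities measure how $H$ treats an edge. Let $B_i(v)$ be the total capacity of the edges at $v$ that are free in $T_i$. Note that $a_S\le\sum_{v\in S}B_i(v)$ for every cell $S$ of $T_i$. Define

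$$\mathrm{str}(e):=\frac1{c_e}\sum_{i\le L}\sum_{j<L}2^j\,\mathbf 1[e\text{ is cut at level }j\text{ of }T_i\text{ and is not free in }T_i],$$

$$\mathrm{load}(e):=\sum_{i<L}\sum_{v\in V}B_i(v)\sum_{i'\in I(i)}\sum_{j\le L}\mathbf 1[e\in P_{i'j}(v)].$$

**Lemma 2.2.** *For every edge $e$, $\mathbb E[\mathrm{str}(e)]\le8\beta(L+1)^2$. Also, $\mathbb E\big[\sum_ey_e\,\mathrm{load}(e)\big]\le24\beta(L+1)^3\,2^L$.*

*Proof.* Suppose $e$ is cut at level $j$ of $T_i$ and is not free in $T_i$. Then it is cut by some $Q_{i'j'}$, with $i'\in I(i)$ and $j'\ge j$, in which its length is at most $2\varepsilon_{j'}c_e$. This has probability at most $2\sum_{j'\ge j}2\beta\varepsilon_{j'}c_e\le8\beta2^{-j}c_e$. Summing over $i$ and $j$ gives the first bound.

If $e$ is free in $T_i$, it is cut by one of at most $2(L+1)$ partitions in which its length is at most $2\varepsilon_iy_e$. This has probability at most $4\beta(L+1)2^{-i}y_e$. Therefore

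$$\mathbb E\Big[\sum_vB_i(v)\Big]\le8\beta(L+1)2^{L-i}.$$

By (2), the paths $P_{i'j}(v)$ with $i'\in I(i)$ have total $y$-length at most $3(L+1)2^i$ for each $v$. Multiplying the two bounds and summing over $i$ completes the proof. $\square$

### 2.3. Primal and Dual Bounds

The next two lemmas are deterministic statements about the sampled formula.

**Lemma 2.3.** *If a flow routes $f$ and satisfies $F_e\le u_e$ for all $e$, then $H(f)\le24\sum_e\mathrm{str}(e)\,c_eF_e$.*

*Proof.* The imbalance $|f(S)|$ is at most the flow on the edges leaving $S$. The free edges among them carry at most $a_S$. Hence $(|f(S)|-a_S)_+$ is at most the flow on the non-free edges leaving $S$.

An edge cut at level $L$ has positive length $\varepsilon_{i'}y_e$ in some $Q_{i'L}$ that cuts it, so it is free. The cells of infinite price therefore contribute nothing. At any other level, an edge leaves at most two cells. Summing over trees and levels gives the claim. $\square$

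A *dual solution* consists of a potential $\varphi^k:V\to\mathbb R$ for each commodity and a vector $z\ge0$ supported on $E_0$, such that

$$|\varphi^k(v)-\varphi^k(w)|\le c_e+z_e\qquad\text{for all }k\text{ and all }e=vw\in E.$$

Write $\langle\varphi,f\rangle=\sum_k\sum_v\varphi^k(v)f^k(v)$. By linear programming duality,

$$\mathrm{OPT}_\kappa(f)=\sup_{(\varphi,z)}\Big\{\langle\varphi,f\rangle-\kappa\sum_{e\in E_0}u_ez_e\Big\}.\tag{3}$$

In the following key lemma, $z$ need not be related to the penalty $y$.

**Lemma 2.4.** *For every demand $f$ and every dual solution $(\varphi,z)$,*

$$\langle\varphi,f\rangle\le H(f)+26\sum_ez_e\,\mathrm{load}(e).$$

*Proof.* The first two steps are applied to each commodity separately, so we omit the index $k$ in them.

*Step 1: splitting the potential among the trees.* Let $Y_i(v)=\sum_jz(P_{ij}(v))$. Fix $i$ and $v$, and let $t_j$ be the value of $\varphi$ at the center of $v$ in $Q_{ij}$. By (2), $t_j$ lies in the interval

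$$J_j:=\big[\varphi(v)-Y_i(v)-2^j,\ \varphi(v)+Y_i(v)+2^j\big].$$

Set $m_L=t_L$. For $j=L-1,\dots,0$, let $m_j$ be the point of $[m_{j+1}-2^j,\,m_{j+1}+2^j]$ nearest to $t_j$. Finally, let $\varphi_i(v)$ be the point of $[m_0-1,\,m_0+1]$ nearest to $\varphi(v)$.

We claim that $m_j\in J_j$ for all $j$. If $m_{j+1}\in J_{j+1}$, then $m_{j+1}$ is within $2^j$ of $J_j$. The segment from $m_{j+1}$ to $t_j\in J_j$ therefore enters $J_j$ within distance $2^j$ and stays there. This proves the claim by induction. The same argument for the last step gives

$$|\varphi_i(v)-\varphi(v)|\le Y_i(v).$$

Since the paths $P_{0j}(v)$ avoid $E_0$, we have $Y_0=0$ and $\varphi_0=\varphi$.

The value $m_j$ depends only on the cells of $v$ in $Q_{ij},\dots,Q_{iL}$. Moreover, $|\varphi_i(v)-m_j|\le1+\sum_{l<j}2^l=2^j$. So $\varphi_i$ varies by at most $2^{j+1}$ on each cell of the common refinement of these partitions.

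Define $g_i=\varphi_i-\varphi_{i+1}$ for $i<L$, and $g_L=\varphi_L$. Then $\varphi=\sum_ig_i$, and:

(G1) $g_i$ varies by at most $2^{j+2}$ on each level-$j$ cell of $T_i$.

(G2) For $i<L$, we have $|g_i(v)|\le Z_i(v):=Y_i(v)+Y_{i+1}(v)$.

*Step 2: expanding $g_i$ in the cells of $T_i$.* For a cell $S$ at level $j\ge1$, let

$$A_S=\big[\min_Sg_i-2^j,\ \max_Sg_i+2^j\big].$$

For a cell $S=\{v\}$ at level $0$, let $A_S=\{g_i(v)\}$. If $S'$ is the parent of $S$, then $A_S\subseteq A_{S'}$.

Let $\gamma_S$ be the point of $A_S$ nearest to zero. Put $\lambda_S=\gamma_S-\gamma_{S'}$ below level $L$, and $\lambda_S=\gamma_S$ at level $L$. By telescoping, $g_i=\sum_S\lambda_S\mathbf 1_S$. For a level-$j$ cell $S$ and any $v\in S$, the following hold.

- If $j<L$, then $|\lambda_S|\le12\cdot2^j$. Indeed, $\gamma_S$ and $\gamma_{S'}$ lie in $A_{S'}$, which has length at most $2^{j+3}+2^{j+2}$ by (G1).
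- We have $|\lambda_S|\le|g_i(v)|$, because the values $\gamma$ of all cells containing $v$ lie between $0$ and $g_i(v)$.
- If $1\le j<L$ and $|g_i(v)|\le2^j$, then $\lambda_S=0$, because $0\in A_S\subseteq A_{S'}$.

*Step 3: paying for the tolerances.* Let $\bar\lambda_S=\max_k|\lambda_S^k|$, so that $\bar\lambda_S\le h_S$. The bound (G2) is the same for all commodities. For $i<L$, we treat levels $0$ and $L$ separately and obtain

$$\sum_{S\ni v}\bar\lambda_S\le2Z_i(v)+12\sum_{j:\,2^j<Z_i(v)}2^j\le26\,Z_i(v).$$

Summing over the cells of $T_i$ now gives

$$\begin{aligned}\langle g_i,f\rangle&\le\sum_S\bar\lambda_S|f(S)|\le\sum_Sh_S\big(|f(S)|-a_S\big)_++\sum_S\bar\lambda_Sa_S\\&\le\sum_Sh_S\big(|f(S)|-a_S\big)_++26\sum_vB_i(v)Z_i(v).\end{aligned}$$

For $i=L$ the last term is absent, since all tolerances vanish. Finally, $\sum_{i<L}\sum_vB_i(v)Z_i(v)=\sum_ez_e\,\mathrm{load}(e)$ by the definition of the load. Summing over $i$ proves the lemma. $\square$

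### 2.4. The Algorithm

It remains to make the average stretch and load small on all edges at once. Let $\alpha_0=32\beta(L+1)^2$ and $\kappa_0=384\beta(L+1)^3$. Associate with each sampled formula a vector $r$ with $M=|E|+|E_0|$ coordinates. They are $\mathrm{str}(e)/\alpha_0$ for $e\in E$, and $\mathrm{load}(e)/(\kappa_0u_e)$ for $e\in E_0$.

**Lemma 2.5.** *Given a probability vector $q\in\mathbb R^M$, one can find a formula with $\langle q,r\rangle\le1$ using at most two samples in expectation.*

*Proof.* For $e\in E_0$, let $q_e$ be the weight of its load coordinate, and set $y_e=2+2^{L-2}q_e/u_e$. This defines a penalty, since $\sum_{E_0}u_ey_e\le3\cdot2^{L-2}$. Note that $q_e/u_e\le2^{2-L}y_e$.

By Lemma 2.2, the stretch coordinates and the load coordinates each contribute at most $1/4$ to $\mathbb E[\langle q,r\rangle]$. By Markov's inequality, a sample succeeds with probability at least $1/2$. $\square$

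Start with $R=0\in\mathbb R^M$ and $\Theta=0$. Repeat the following steps until $\Theta\ge1+\ln M$.

- Apply Lemma 2.5 with $q$ proportional to $\exp(R)$, taken coordinatewise.
- Store the resulting formula with weight $\theta=1/\max\{1,\|r\|_\infty\}$.
- Set $R\leftarrow R+\theta r$ and $\Theta\leftarrow\Theta+\theta$.

The output distribution gives each stored formula probability $\theta/\Theta$.

**Correctness:** Since $e^x\le1+2x$ on $[0,1]$, a round multiplies $\sum_l\exp(R_l)$ by at most $1+2\theta\le e^{2\theta}$. At termination, therefore, $\|R\|_\infty\le\ln M+2\Theta\le3\Theta$. Under the output distribution,

$$\mathbb E[\mathrm{str}(e)]\le3\alpha_0\quad(e\in E),\qquad\mathbb E[\mathrm{load}(e)]\le3\kappa_0u_e\quad(e\in E_0).\tag{4}$$

Set $\alpha=72\alpha_0$ and $\kappa=78\kappa_0$. Lemma 2.3 gives $\mathbb E[H(f)]\le\alpha\,\mathrm{OPT}_1(f)$. Lemma 2.4 and (3) give $\mathbb E[H(f)]\ge\mathrm{OPT}_\kappa(f)$.

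For a fixed dual solution, Markov's inequality shows that

$$26\sum_ez_e\,\mathrm{load}(e)\le\frac\kappa\delta\sum_{E_0}u_ez_e$$

with probability at least $1-\delta$. By Lemma 2.4 and (3), $\Pr[H(f)\ge\tau]\ge1-\delta$ for every $\tau<\mathrm{OPT}_{\kappa/\delta}(f)$. Letting $\tau$ increase to this value proves the last assertion of the theorem.

**Efficiency:** Each round increases either $\Theta$ or some coordinate of $R$ by $1$, so there are $O(m\log(2m))$ rounds. A sample needs $O(L^2)$ partitions and refinements. Its loads are computed by summing the weights $B_i$ over subtrees of the spanning forests. Thus a sample takes expected time $O(L^2m\log(2m))$. This proves Theorem 1.2.

## 3. A Tree Formula for the $p$-Wasserstein Distance

We reduce $W_p$ to a flow problem in a sparse network. The network consists of one tree of unlimited capacity, together with shortcuts whose capacities record where mass is available to act as a relay.

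### 3.1. The Relay Network

Let $K=\lceil\log_2\Delta\rceil$, and in this section let $\beta=16\ln(2n)$. For each $0\le k<K$, independently apply Lemma 2.1 to the complete graph on $X$ with lengths $\mathrm d/(\beta2^{k+1})$. Let the partition with index $K$ be $\{X\}$. A *level-$k$ cluster* is a part of the common refinement of the partitions with indices at least $k$. Its diameter is at most $\beta2^{k+1}$.

A level-$k$ cluster is *near* $x\in X$ if it contains a point within distance $2^k$ of $x$. By (P2) and independence, the expected number of such clusters is at most $\prod_{l\ge k}(1+2^{k-l})\le e^2$. Let $\deg(x)$ count the clusters near $x$ over all levels. Then

$$\mathbb E[\deg(x)]\le8(K+1).\tag{5}$$

For $b:X\to\mathbb R_{\ge0}$, the network $G_b$ has a vertex for each point and each cluster. It has two kinds of edges.

- *Tree edges* join each level-$k$ cluster to its children, with cost $2^{kp}$ and infinite capacity. The children of a level-$0$ cluster are its points.
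- *Relay edges* join each point $x$ with $b(x)>0$ to every level-$k$ cluster near it, for all $k$, with cost $2^{kp}$ and capacity $b(x)$.

We regard $\mu-\nu$ as a single-commodity demand that vanishes on the cluster vertices.

**Lemma 3.1.** *If $\mu\le b$, then $\mathrm{OPT}_1(\mu-\nu)\le3\cdot2^p\,W_p(\mu,\nu)^p$ in $G_b$.*

*Proof.* Let $\sigma$ be an optimal plan. For $x\ne x'$, take the least $k\ge0$ with $\mathrm d(x,x')\le2^k$. The level-$k$ cluster of $x'$ is near $x$. Send $\sigma(x,x')$ along the relay edge from $x$ to this cluster, and then down the tree to $x'$.

The cost per unit is at most $3\cdot2^{kp}\le3\cdot2^p\,\mathrm d(x,x')^p$. The relay edges at $x$ carry at most $\mu(x)$ in total. $\square$

For the converse, a congested flow lets us move only a small fraction of the way from $\mu$ to $\nu$. The next lemma shows that this suffices. It is in the spirit of the comparison between $W_2$ and a negative Sobolev norm by Peyré (2018).

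**Lemma 3.2.** *For $0<\eta<1$, $\ W_p(\mu,\nu)\le\frac p\eta\,W_p\big(\mu,(1-\eta)\mu+\eta\nu\big)$.*

*Proof.* Let $\nu_l=(1-\eta)^l\mu+(1-(1-\eta)^l)\nu$. Then $\nu_{l+1}=(1-\eta)^l\nu_1+(1-(1-\eta)^l)\nu$. Leaving the common part in place gives

$$W_p(\nu_l,\nu_{l+1})\le(1-\eta)^{l/p}\,W_p(\mu,\nu_1).$$

Since $\nu_0=\mu$ and $\nu_l\to\nu$, the claim follows from the triangle inequality and the bound $1-(1-\eta)^{1/p}\ge\eta/p$. $\square$

**Lemma 3.3.** *Let $b\le4\mu$, $\kappa\ge1$ and $D=1+640(K+1)\kappa$. With probability at least $19/20$ over $G_b$,*

$$W_p(\mu,\nu)\le3\beta p\,D^{1-1/p}\,\mathrm{OPT}_\kappa(\mu-\nu)^{1/p}.$$

*Proof.* The variable $\mathrm{OPT}_\kappa(\mu-\nu)$ takes finitely many values, all finite. Let $\tau$ be the least value for which the event $\mathcal E=\{\mathrm{OPT}_\kappa(\mu-\nu)\le\tau\}$ has probability at least $1/20$. It suffices to prove the inequality with $\tau$ in place of $\mathrm{OPT}_\kappa(\mu-\nu)$.

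For a network in $\mathcal E$, decompose an optimal flow into simple paths from sources to sinks. Cut each path at every point of $X$ that it visits. Consider a resulting piece from $x$ to $x'$ whose most expensive edge costs $2^{kp}$. Its interior is a path in the tree, so all its clusters lie inside one cluster of level at most $k$. Both $x$ and $x'$ are within $2^k$ of that cluster. Hence

$$\mathrm d(x,x')\le(2\beta+2)2^k\le3\beta2^k .$$

Let $\pi(x,x')$ be the total mass of the pieces from $x$ to $x'$. The row sums of $\pi$ minus its column sums equal $\mu-\nu$, and $\sum\pi\,\mathrm d^p\le(3\beta)^p\tau$.

A point has only one tree edge, so every path passing through it uses one of its relay edges. The row sum at $x$ is therefore at most $\mu(x)+\kappa\,b(x)\deg(x)$.

Now average $\pi$ conditionally on $\mathcal E$, obtaining $\bar\pi$. By (5), $\mathbb E[\deg(x)\mid\mathcal E]\le160(K+1)$, so the row sum of $\bar\pi$ at $x$ is at most $D\mu(x)$. Put $\eta=1/D$. Moving mass according to $\eta\bar\pi$ and leaving the rest in place is a plan from $\mu$ to $(1-\eta)\mu+\eta\nu$. Its cost is at most $3\beta(\eta\tau)^{1/p}$. Lemma 3.2 completes the proof. $\square$

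### 3.2. Proof of Theorem 1.1

Build $G_b$ for $b=2\rho$, which takes $n^2\Lambda^{O(1)}$ expected time. By (5), it has $O(n\Lambda)$ edges with probability at least $0.99$. Otherwise we declare failure. Measure mass in units of $1/U$, so that all capacities are at least $1$. Apply Theorem 1.2 and sample one formula $H$.

We always have $L=O(p\Lambda)$ and $\log N=O(\Lambda)$. We may therefore use fixed values $\alpha=O(p^2\Lambda^3)$ and $\kappa=O(p^3\Lambda^4)$ that do not depend on the sampled network.

The hypothesis on $\mu$ gives $\mu\le b\le4\mu$. Write $f=\mu-\nu$ and $W=W_p(\mu,\nu)$, and return to the original unit of mass. Each of the following holds with probability at least $19/20$.

- $H(f)\le60\alpha\,2^pW^p$, by Lemma 3.1, Theorem 1.2 and Markov's inequality.
- $H(f)\ge\mathrm{OPT}_{20\kappa}(f)$, by Theorem 1.2.
- $W\le3\beta pD^{1-1/p}\,\mathrm{OPT}_{20\kappa}(f)^{1/p}$ with $D=O(p^3\Lambda^5)$, by Lemma 3.3.

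The total failure probability is below $1/4$. Multiply all prices by $(3\beta p)^pD^{p-1}$. The approximation factor is then

$$O\big(\beta p\,D^{1-1/p}\alpha^{1/p}\big)=O\big(p^4\Lambda^{6-2/p}\big).$$

The edges of infinite capacity connect $G_b$, so every level-$L$ cell is the whole vertex set. These cells have zero imbalance and can be dropped, which leaves only finite prices. Intersecting the remaining cells with $X$ gives the required formula. $\square$

**Remark:** The points of $\nu$ need not be known in advance. Suppose $X$ lies in a larger metric space. Move each point of $\nu$ to a $c$-approximate nearest neighbor in $X$, obtaining $\nu'$ at $p$-Wasserstein cost $w\le c\,W_p(\mu,\nu)$. By the triangle inequality,

$$W_p(\mu,\nu)\le W_p(\mu,\nu')+w\le(1+2c)\,W_p(\mu,\nu).$$

An update at a new location therefore needs only one additional nearest neighbor query.

## 4. Changing Both Distributions

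We now prove Theorem 1.3. Removing mass from $\mu$ deletes relay edges, and some tolerances may rely on paths through those edges. The load bound (4) shows that few of them do.

Throughout this section, mass is measured in units of $1/U$. Keep the formula $H$ for $G=G_{2\rho}$ on all vertices of $G$, before the final rescaling of its prices. Also keep its spanning forests, and the list of clusters near each point of $X$. For $f=\mu-\nu$, maintain all the values $f(S)$ and the sum $H(f)$. This takes $O(L^2)$ time per move.

**Query Procedure:** Let $X_0$ be the set of points with $\mu(x)\notin[\rho(x)/2,\,2\rho(x)]$. Since $\|\mu-\rho\|_1\le2t$, we have $|X_0|\le2t$ and $\rho(X_0)\le4t$. Define $b'=\mu$ on $X_0$ and $b'=2\rho$ elsewhere, so that $\mu\le b'\le4\mu$. The network $G'=G_{b'}$ arises from $G$ by deleting the set $E^-$ of old relay edges at $X_0$ and inserting the set $E^+$ of new ones.

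Call an edge of $G$ *damaged* if it is free in some $T_i$ and has an endpoint $v$ such that some path $P_{i'j}(v)$ with $i'\in I(i)$ meets $E^-$. Let $C$ consist of $E^+$ and the damaged edges outside $E^-$. Obtain $H'$ from $H$ by removing the contributions of the edges in $E^-\cup C$ from all tolerances. Compute

$$\widehat H:=\min_F\big\{\mathrm{cost}(F)+H'(f-\partial F)\big\},$$

where $F$ ranges over the flows supported on $C$ that respect the capacities, and $\partial F$ is the net outflow of $F$.

**Correctness:** Let $\mathrm{OPT}'$ denote the optimum in $G'$. Take an optimal flow for $\mathrm{OPT}'_1(f)$, and let $F$ be its restriction to $C$. The remainder routes $f-\partial F$ in $G$ and avoids $E^-\cup C$. The proof of Lemma 2.3 therefore applies to it with $H'$ in place of $H$. By (4),

$$\mathbb E[\widehat H]\le(1+\alpha)\,\mathrm{OPT}'_1(f).$$

For the lower bound, fix an optimal dual solution $(\varphi,z)$ for $\mathrm{OPT}'_{20\kappa+1}(f)$. Extend $z$ to $E^-$ by values large enough to give a dual solution for $G$. Repeat the proof of Lemma 2.4 for $H'$, with $B_i$ counting only the free edges outside $E^-\cup C$. These edges are undamaged, so their paths avoid $E^-$. Thus, for every admissible $F$,

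$$\langle\varphi,f-\partial F\rangle\le H'(f-\partial F)+26\sum_{e\in E_0\setminus E^-}z_e\,\mathrm{load}(e).$$

Dual feasibility also gives $\langle\varphi,\partial F\rangle\le\mathrm{cost}(F)+\sum_{e\in C}u_ez_e$. Add the two inequalities, and apply (4) with Markov's inequality. With probability at least $19/20$, we obtain $\widehat H\ge\mathrm{OPT}'_{20\kappa+1}(f)$.

Lemmas 3.1 and 3.3, applied to $G'$, now turn $\widehat H$ into an estimate of $W_p(\mu,\nu)$ exactly as in Section 3.2.

**Efficiency:** Each damaged edge contributes at least $1$ to $\sum_{e\in E^-}\mathrm{load}(e)$. By (4) and (5), the expected size of $E^-\cup C$ is $O(t\kappa\Lambda)$. We declare failure if the size exceeds $100$ times this bound, which keeps the total failure probability below $1/4$.

To list the damaged edges, store the endpoints of the free edges in depth-first order in each relevant forest. The paths through a deleted edge then start in one contiguous range of this order.

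Only the $O(L^2)$ cells containing each endpoint of an edge in $E^-\cup C$ have terms that differ from those of $H(f)$. The sum of all other terms is obtained by subtraction. Hence $\widehat H$ is the value of a linear program of size $(tp\Lambda)^{O(1)}$, which can be solved in time polynomial in that size. This proves Theorem 1.3.

## A. Missing Proof of Section 2

*Proof of Lemma 2.1.* Let $\ell(\cdot,\cdot)$ be the shortest-path distance. Give each vertex $x$ an independent exponential shift $s_x$ of rate $\lambda=2\ln(2N)$. Assign $v$ to the center $x$ that maximizes the *score* $s_x-\ell(v,x)$. The maximizer is almost surely unique, and every vertex on a shortest path from $v$ to $x$ chooses $x$ as well. One run of Dijkstra's algorithm therefore finds the cells and their shortest-path trees.

We resample until all shifts are at most $1/2$. A trial succeeds with probability at least $1-Ne^{-\lambda/2}=1/2$. After a successful trial, $\ell(v,x)\le s_x-s_v\le1/2$, which is (P1).

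For (P2), first ignore the resampling, and fix a vertex $v$ of the given set. The center of any cell meeting the set has a score at $v$ within $2\delta$ of the best score.

For $k\ge1$, condition on the value $\tau$ of the $(k+1)$st largest score and on the set of vertices with the top $k$ scores. These $k$ scores are conditionally independent. By memorylessness, each exceeds $\tau+2\delta$ with probability at least $e^{-2\lambda\delta}$. So the set meets more than $k$ cells with probability at most $(1-e^{-2\lambda\delta})^k$.

Summing over $k\ge1$, the expected number of cells beyond the first is at most $e^{2\lambda\delta}-1\le4\lambda\delta$, since $2\lambda\delta\le1/4$. Conditioning on a successful trial at most doubles this, to $8\lambda\delta=\beta\delta$.

The statement about an edge follows from (P2) when its length is at most $1/\beta$, and is trivial otherwise. $\square$
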